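# Nonlinear estimation in multi-index denoising on arbitrary finite groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on a finite group of order $n$ is observed in Gaussian noise. Each element of the group is a possible direction of regularity, with its own modulus of continuity and its own index of integrability. The directions are unknown and need not commute. We construct one estimator which is minimax, within a factor $C(\log n)^{10}$, over every class defined by the size of the increments and for every permutation invariant norm as loss. The constant does not depend on the group. We also give the minimax rate of every multi-index class in terms of volumes of balls. The commutation of smoothing operators, which underlies anisotropic versions of Lepski's method, is replaced by an identity along a random closed walk.

*Mathematics Subject Classification:* 62G05, 62C20, 60B15

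*Key words or phrases:* Denoising – Anisotropic smoothness – Adaptive estimation – Minimax rate – Cayley graphs – Non-commuting directions

## 1. Introduction

A good denoising method should find by itself the directions in which the signal varies little, and the places where it varies much. For isotropic regularity this is achieved by wavelet shrinkage [7] or by Lepski's local comparison of kernel estimators [17].

Anisotropy is harder, because the windows are no longer ordered. Kerkyacharian, Lepski and Picard [13] studied functions with regularity $s_i$ in $\mathbb L_{p_i}$ along the $i$-th axis. They compared two rectangular windows through a third one containing both. The rates for further values of the indices were found in [14] and [16]. Goldenshluger and Lepski [8], [9] developed the comparison into general selection rules. These rules assume that the smoothing operators commute and depend on a finite-dimensional parameter.

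Juditsky and Nemirovski [12] need no such parameter, but their filters act on $\mathbb Z^d$ and are spread over a whole cube. Regression under a group of symmetries is studied in [21], and with a selected subgroup in [5]. Total variation classes on grids and some other graphs are treated in [10], [20]. To our knowledge, neither the minimax rate nor the possibility of adaptation was known for an arbitrary set of non-commuting directions.

The purpose of this paper is to settle both questions, up to logarithmic factors, on every finite group $G$. We observe

$$Y(x)=f(x)+\sigma\xi(x),\qquad x\in G,\quad |G|=n. \tag{1}$$

The choice $G=(\mathbb Z/N\mathbb Z)^d$ gives periodic regression with equispaced design. The symmetric group gives data indexed by rankings.

Write $\Delta_hf(x)=f(h^{-1}x)-f(x)$, and let $[u]_k$ be the mean of the $k$ largest values of $|u|$. The problem turns out to be governed by the numbers

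$$R_k(f)=\min_{\emptyset\ne A\subset G}\ \max\Big\{\frac{\sigma}{\sqrt{|A|}},\ \max_{h\in A}[\Delta_hf]_k\Big\},\qquad k=1,\dots,n .$$

We prove that the $k$-th largest error of our estimator is at most $C(\log n)^6R_k(f)$, for all $k$ at once. We then prove that this profile cannot be improved beyond logarithms, even by a statistician who is told the distribution of every increment of $f$. Consequently the estimator is nearly minimax over Nikolskii and Besov classes with arbitrary directions and indices, over Sobolev and total variation balls of any unknown Cayley graph, and over functions invariant under an unknown subgroup.

The results have the following limits. On a general group we use first differences. Higher orders are covered by the upper bound on abelian groups, which is enough to recover the rates of [13] with unknown axes. The logarithms are not optimized, and on the classical classes those of [16] are better. We do not claim that the estimator can be computed quickly.

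The paper is organised as follows. Section 2 fixes the notation, and Section 3 builds the procedure in three steps.

The first step compares two unrelated windows. In an abelian group one goes around a parallelogram. We go instead around a random closed walk of length $O(\log n)$, whose steps are taken alternately in the two windows. The trace estimates used for this are related to Janzer's counting of non-degenerate cycles [11].

The second step controls the noise for all windows together. There are exponentially many of them, but their fourth convolution powers admit a uniform bound. Low-complexity approximation of convolutions is due, for abelian groups, to Alon and Pham [2]; see also [4]. We replace their sampling of characters by the matrix multiplicative weights method, as used in [1].

The third step selects one function for each level of accuracy. In the spirit of Nemirovski [19], it is the most regular element of a confidence set. The resulting family is ordered, so Lepski's pointwise rule applies to it.

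Section 4 contains the minimax results and examples. It also shows that the usual oracle inequality, stated with the bias of a kernel, is false on non-abelian groups. Section 5 proves the upper bounds and Section 6 the minimax theorems. The auxiliary results are proved in the appendix.

## 2. Model, regularity

Let $G$ be a group of order $n\ge2$ with unit $e$. In (1) the $\xi(x)$ are independent standard Gaussian variables and $\sigma>0$ is known. We put $\ell=\log_2(2n)$. The letters $C,c$ denote positive absolute constants, unless stated otherwise.

For $u:G\to\mathbb R$, let $|u|_q$ be the $\ell_q$ norm and $\|u\|_q=n^{-1/q}|u|_q$. Let $u^\downarrow(1)\ge\dots\ge u^\downarrow(n)$ be the ordered values of $|u|$. The functional $[u]_k=k^{-1}\sum_{i\le k}u^\downarrow(i)$ is a norm, and

$$[u]_k\le[u]_{k'}\le\frac{k}{k'}[u]_k\quad(k'\le k),\qquad [u]_k\le(n/k)^{1/q}\|u\|_q . \tag{2}$$

Separating the $k$ largest values from the others gives, for any $\pi\ge0$,

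$$\sum_x\pi(x)|u(x)|\le(|\pi|_1+k|\pi|_\infty)\,[u]_k. \tag{3}$$

The loss is any *symmetric norm* $\|\cdot\|$ on $\mathbb R^n$, that is, a norm invariant under permutations and sign changes of the coordinates. Such a norm is monotone in $|u|$. Let $\varphi(k)$ be the norm of the indicator of $k$ points. Keeping the $k$ largest values and averaging over their permutations, we get

$$\|u\|\ge\varphi(k)[u]_k. \tag{4}$$

Put $\tau_hf(x)=f(h^{-1}x)$, $\Delta_h=\tau_h-I$ and $K*f=\sum_hK(h)\tau_hf$. Then $\tau_h\tau_{h'}=\tau_{hh'}$ and $[K*u]_k\le|K|_1[u]_k$.

A *length* is a function $\rho:G\to[0,\infty]$ with $\rho(e)=0$, $\rho(h^{-1})=\rho(h)$ and $\rho(hh')\le\rho(h)+\rho(h')$. Since $\Delta_{hh'}=\Delta_h+\tau_h\Delta_{h'}$, the map $h\mapsto[\Delta_hf]_k$ is a length.

**Definition 1.** We write $f'\preceq f$ if $[\Delta_hf']_k\le[\Delta_hf]_k$ for all $h$ and $k$. A class $\mathcal F$ is *hereditary* if $f\in\mathcal F$ and $f'\preceq f$ imply $f'\in\mathcal F$.

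By Ky Fan's dominance theorem [3], $f'\preceq f$ means that $\|\Delta_hf'\|\le\|\Delta_hf\|$ for every $h$ and every symmetric norm. Hence any upper bound on a nondecreasing function of symmetric norms of the increments defines a hereditary class. Unions and intersections of hereditary classes are hereditary.

## 3. Nonlinear procedure. Upper bounds

We use differences of order $r$. The main case is $r=1$, with $G$ arbitrary. In this section and in Section 5 we also allow $r\ge2$, provided $G$ is abelian and $n$ is prime to $r!$. The constants then depend on $r$.

### 3.1. Preliminaries

#### 3.1.1. Ideal windows

Define

$$R_k(f)=\min_{\emptyset\ne A\subset G}\max\Big\{\sigma|A|^{-1/2},\ \max_{h\in A}[\Delta^r_hf]_k\Big\},\qquad R(f)=(R_1(f),\dots,R_n(f)).$$

The choice $A=\{e\}$ and (2) give

$$\frac{\sigma}{\sqrt n}\le R_k(f)\le\sigma,\qquad R_k(f)\le R_{k'}(f)\le\frac k{k'}R_k(f)\quad(k'\le k). \tag{5}$$

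#### 3.1.2. Comparison of two windows

Let $m=\lceil\frac32\log_2n\rceil$, and let $A,B\subset G$ have at least $V>0$ elements each. Let $\nu_1,\dots,\nu_{4m}$ be the uniform distributions on $A,A^{-1},B,B^{-1},A,A^{-1},\dots$, in this order. Draw independent steps $s_j\sim\nu_j$, condition on $s_1\cdots s_{4m}=e$, and put $w_j=s_1\cdots s_j$. We call this the *closed walk* of $(A,B)$. It satisfies $w_0=w_{4m}=e$, $w_1\in A$ and $w_{4m-1}\in B$.

**Lemma 1.** *For $2\le j\le4m-1$ and all $y,h\in G$,*

$$P(w_{j-1}=y,\ s_j=h)\le\frac2V\,\nu_j(h).$$

Thus forcing the walk to close does not concentrate its vertices. This yields a kernel which nearly reproduces the difference of two functions, whatever their respective windows.

**Proposition 1.** *Let $R_k(f_1)\le\lambda$, $R_k(f_2)\le\lambda$ and $g=f_1-f_2$. There is $K:G\to\mathbb R$ such that*

$$|K|_1\le C\ell,\qquad\sigma|K|_2\le C\ell\lambda,\qquad[g-K*g]_k\le C\ell\lambda .$$

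#### 3.1.3. Stochastic term

**Proposition 2.** *There is an absolute constant $C_0$ such that, with probability at least $1-n^{-2}$,*

$$|K^{*4}*\xi|_\infty\le C_0\,\ell^2\,|K|_1^3\,|K|_2\qquad\text{for all }K:G\to\mathbb R .$$

Lemma 1 and both propositions are proved in the appendix.

### 3.2. The risk when an oracle gives the window

Let $r=1$, and suppose that an oracle gives a set $A$ attaining $R_k(f)$. The local mean $\bar f=|A|^{-1}\sum_{h\in A}\tau_hY$ then satisfies

$$E[\bar f-f]_k\le\big(1+\sqrt{2\log 2n}\big)R_k(f).$$

The set $A$ changes with $k$ when the regularity is inhomogeneous. We have to match all these oracles with one estimator.

### 3.3. Construction of the adaptive estimator

#### 3.3.1. Admissible functions

A function $f'$ is *admissible* if

$$|K^{*4}*(Y-f')|_\infty\le C_0\,\sigma\ell^2|K|_1^3|K|_2\qquad\text{for all }K. \tag{6}$$

The admissible functions form a compact set containing $Y$. Put $\lambda_j=2^{-j}\sigma$ for $0\le j\le J=\lfloor\frac12\log_2n\rfloor$, and

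$$\kappa_j(f')=\min\{k:\ R_k(f')\le\lambda_j\},\qquad\min\emptyset=\infty .$$

Let $\hat f_j$ be an admissible function minimizing $\kappa_j$. Since $\kappa_0\equiv1$, we take $\hat f_0=Y$. For $j\ge1$ the minimizers form a compact set, because $R_k$ is continuous. We take the lexicographically smallest one, which is a measurable choice.

#### 3.3.2. Estimator

Let $T=C_1\ell^6$, with $C_1$ given by Lemma 2 below. Define

$$\hat\jmath(x)=\max\big\{j\le J:\ |\hat f_j(x)-\hat f_i(x)|\le4T\lambda_i\ \text{ for all }i\le j\big\},\qquad f^*(x)=\hat f_{\hat\jmath(x)}(x).$$

### 3.4. Main result

**Theorem 1.** *For every $f:G\to\mathbb R$, with probability at least $1-n^{-2}$,*

$$(f^*-f)^\downarrow(k)\le12\,T\,R_k(f)\qquad\text{for all }k=1,\dots,n .$$

**Theorem 2.** *For every $f$ and every symmetric norm,*

$$E_f\|f^*-f\|\le C\ell^6\,\|R(f)\| .$$

**Remarks:**

1. The estimator depends only on $G$, $\sigma$ and $r$. It uses no metric, generating set or smoothness index, and it does not depend on the loss.
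2. The bounds depend on $G$ only through $\log n$. For $r=1$ on $(\mathbb Z/N\mathbb Z)^d$, the factor is polynomial in $d$.
3. Theorem 1 controls how many large errors there are, but not where they occur. It does not contain the pointwise inequality of [13]. ◇

## 4. Multi-index functional classes

Here $r=1$, except in Example 3. We write

$$\mathcal M(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}E_f\|\tilde f-f\|,$$

and $\mathcal M_p(\mathcal F)$ when the loss is $\|\cdot\|_p$.

### 4.1. Adaptation over all hereditary classes

**Theorem 3.** *For every finite group, every symmetric norm and every $f$,*

$$\mathcal M(\{f':f'\preceq f\})\ge c\,\ell^{-4}\|R(f)\| . \tag{7}$$

*Consequently, for every hereditary class $\mathcal F$,*

$$\sup_{f\in\mathcal F}E_f\|f^*-f\|\le C\ell^{10}\,\mathcal M(\mathcal F).$$

### 4.2. Minimax rates

Let $\omega:G\times[1,\infty]\to[0,\infty]$ be arbitrary. The value $\infty$ means that no condition is imposed. The general multi-index class is

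$$\mathcal N(\omega)=\{f:\ \|\Delta_hf\|_q\le\omega(h,q)\ \text{ for all }h,q\}.$$

For each $k$ define the length

$$\rho_k(h)=\inf\Big\{\sum_i(n/k)^{1/q_i}\,\omega(h_i,q_i)\Big\},$$

where the infimum is over all finite factorizations $h=h_1^{\pm1}h_2^{\pm1}\cdots$ and all indices $q_i$. Let $v(\lambda,k)=|\{h:\rho_k(h)\le\lambda\}|$ and

$$\psi_p(\omega)=\frac{\sigma}{\sqrt n}\vee\sup\Big\{\lambda\,(k/n)^{1/p}:\ \lambda>0,\ 1\le k\le n,\ \ v(\lambda,k)\le k\wedge\frac{\sigma^2}{\lambda^2}\Big\}.$$

**Theorem 4.** *For every finite group, every $\omega$ and every $1\le p\le\infty$,*

$$c\,\ell^{-1}\psi_p(\omega)\le\mathcal M_p(\mathcal N(\omega))\le\sup_{f\in\mathcal N(\omega)}E_f\|f^*-f\|_p\le C\ell^9\psi_p(\omega).$$

**Remarks:**

1. The formula describes bumps of height $\lambda$ and volume $v(\lambda,k)$, which together occupy $k$ points. The constraint says that at least one bump fits, and that a single bump cannot be detected.
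2. No division into dense and sparse zones is needed, and no doubling property of the balls is assumed. ◇

### 4.3. Examples

**Example 1 (Cayley graphs).** Let $S\subset G$, and let $\gamma(t)$ be the number of elements at distance at most $t$ from $e$ in the Cayley graph of $S\cup S^{-1}$. For the class $\max_{s\in S}\|\Delta_sf\|_q\le L$ we have

$$v(\lambda,k)=\gamma\big(\lambda L^{-1}(k/n)^{1/q}\big).$$

So, up to logarithms, the minimax risk of total variation ($q=1$), Sobolev ($q=2$) and Lipschitz ($q=\infty$) balls depends on the graph only through $n$ and its growth function. It is attained without knowing $S$.

**Example 2 (two non-commuting directions).** Let $G$ be the Heisenberg group over $\mathbb Z/N\mathbb Z$, with standard generators $a,b$. For $0<s_1,s_2\le1$, consider the class

$$\|\Delta_{a^t}f\|_{p_1}\le Lt^{s_1},\qquad\|\Delta_{b^t}f\|_{p_2}\le Lt^{s_2},\qquad t=1,2,\dots$$

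Put $1/\bar s=2/s_1+2/s_2$ and $\lambda_*=L^{1/(2\bar s+1)}\sigma^{2\bar s/(2\bar s+1)}$. Assume that $L\le\sigma\le N\lambda_*$, $p<\infty$ and $p_i\ge p/(2\bar s+1)$. Then the minimax $\mathbb L_p$ risk is $\lambda_*$ up to powers of $\ell$. Each direction counts twice in the harmonic mean.

**Example 3 (the classes of [13] with unknown axes).** Let $G=(\mathbb Z/N\mathbb Z)^d$ with $N>dr_0$ prime. Let $\sigma=\varepsilon\sqrt n$ with $\varepsilon\le1$, and let $e_1,\dots,e_d$ be an unknown basis of $G$. Suppose that $p<\infty$ and

$$\|\Delta^{r_0}_{te_i}f\|_{p_i}\le(t/N)^{s_i}\quad(0\le t\le N),\qquad\sum_{i=1}^d\frac1{s_i}\Big(\frac p{p_i}-1\Big)_+\le2 .$$

With $r=dr_0$ and $1/\bar s=\sum_i1/s_i$,

$$E_f\|f^*-f\|_p\le C(d,r_0)\,\ell^7\,\varepsilon^{2\bar s/(2\bar s+1)}.$$

### 4.4. Moduli of continuity and bias

The oracle $R_k(f)$ uses moduli of continuity. For commuting kernels one can use the bias $K*f-f$ instead [9]. On a general group this fails, even for two known kernels.

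**Proposition 3.** *There are groups of arbitrarily large order $n$, kernels $K_1,K_2$ with $\sum_hK_i(h)=1$ and $|K_i|_1\le3$, and functions $f_1,f_2$, such that*

$$|K_i*f_i-f_i|_\infty+\sigma|K_i|_2\le\sigma \exp(-c\sqrt{\log n}),\qquad i=1,2,$$

*while every estimator satisfies $\max_iE_{f_i}|\tilde f(e)-f_i(e)|\ge\sigma/4$.*

Examples 2 and 3 and Proposition 3 are proved in the appendix.

## 5. Proofs of Theorems 1 and 2

We start with the lemma which fixes $C_1$.

**Lemma 2.** *There is a constant $C_1$ such that, if $f_1,f_2$ are admissible and $R_k(f_1),R_k(f_2)\le\lambda$, then $[f_1-f_2]_k\le C_1\ell^6\lambda$.*

*Proof.* Let $g=f_1-f_2$, and take $K$ from Proposition 1. We have

$$g=(\delta_e+K+K^{*2}+K^{*3})*(g-K*g)+K^{*4}*g .$$

The norm $[\cdot]_k$ of the first term is at most $C\ell^4\lambda$. By (6), the second term is bounded everywhere by $2C_0\sigma\ell^2|K|_1^3|K|_2\le C\ell^6\lambda$. □

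### 5.1. Proof of Theorem 1

By Proposition 2, $f$ is admissible with probability at least $1-n^{-2}$. We work on this event and fix $k$. Let $j\le J$ be the largest index with $R_k(f)\le\lambda_j$. Since $\lambda_J<2\sigma/\sqrt n$, (5) gives $\lambda_j\le2R_k(f)$.

For $i\le j$ put $k_i=\lceil k2^{i-j}\rceil$. By (5), $R_{k_i}(f)\le\lambda_i$. Hence $\kappa_i(\hat f_i)\le\kappa_i(f)\le k_i$, so that $R_{k_i}(\hat f_i)\le\lambda_i$ as well. Lemma 2 gives

$$[\hat f_i-f]_{k_i}\le T\lambda_i .$$

Let $N_i$ be the number of points where $|\hat f_i-f|>2T\lambda_i$. Then $2N_i<k_i$, and so $2N_i\le k_i-1<k2^{i-j}$. Therefore $\sum_{i\le j}N_i<k$.

At every other point $x$ we have $|\hat f_j(x)-\hat f_i(x)|\le4T\lambda_i$ for all $i\le j$. Thus $\hat\jmath(x)\ge j$, and

$$|f^*(x)-f(x)|\le4T\lambda_j+2T\lambda_j\le12\,TR_k(f).\qquad\square$$

### 5.2. Proof of Theorem 2

On the event above, $\|f^*-f\|\le12T\|R(f)\|$. In all cases $|f^*-Y|_\infty\le4T\sigma$. By the Cauchy–Schwarz inequality, the complementary event contributes at most

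$$\sigma\varphi(n)\,n^{-1}\big(E(4T+|\xi|_\infty)^2\big)^{1/2}\le C\ell^6\sigma\varphi(n)/n .$$

Finally, $\|R(f)\|\ge\sigma\varphi(n)/\sqrt n$ by (5). □

## 6. Proofs of Theorems 3 and 4

The main point is an embedding theorem, Lemma 4. As in the work of Coulhon and Saloff-Coste [6], its only input is a lower bound on volumes. It has to control the increments of $f$, however, and in a non-abelian group these do not inherit the regularity of $f$. The closed walk is therefore used a second time.

Put $B(\lambda,k)=\{h:[\Delta_hf]_k\le\lambda\}$. This set is symmetric and increases with $k$, and $B(\lambda,k)B(\lambda,k)\subset B(2\lambda,k)$.

### 6.1. Step 1

For nonempty $S\subset G$, let $M_S(x)$ be the lower median of the numbers $\tau_hf(x)$, $h\in S$. Note that $\tau_hM_S=M_{hS}$.

**Lemma 3.** *If $S,S'\subset B(\lambda,k)$ have at least $k/2$ elements each, then $|M_S-M_{S'}|_\infty\le C\ell\lambda$.*

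*Proof.* Fix $x$, and assume by symmetry that $M_S(x)\ge M_{S'}(x)$. The sets

$$A=\{h\in S:\tau_hf(x)\ge M_S(x)\},\qquad A'=\{h\in S':\tau_hf(x)\le M_{S'}(x)\}$$

have at least $V=k/4$ elements. The closed walk of $(A,A')$ has all its steps in $B(\lambda,k)$. Since $w_1\in A$ and $w_{4m-1}\in A'$,

$$M_S(x)-M_{S'}(x)\le\tau_{w_1}f(x)-\tau_{w_{4m-1}}f(x)\le\sum_{j=2}^{4m-1}|\Delta_{s_j}f(w_{j-1}^{-1}x)| .$$

Apply (3) separately for each value $h$ of $s_j$. By Lemma 1, the expectation of the $j$-th term is at most

$$\sum_h\Big(P(s_j=h)+\frac{2k}V\nu_j(h)\Big)[\Delta_hf]_k\le9\lambda .\qquad\square$$

### 6.2. Step 2

**Lemma 4.** *Let $\lambda\ge\sigma/\sqrt n$. If $|B(\lambda,k')|\ge k'\wedge(\sigma^2/\lambda^2)$ for all $k\le k'\le n$, then $R_k(f)\le C_2\ell^2\lambda$, with $C_2$ absolute.*

*Proof.* Let $V=\sigma^2/\lambda^2\le n$. If $k\ge V$, then $R_k(f)\le\lambda$.

Otherwise put $k_i=2^ik\wedge\lceil V\rceil$, and let $I\le\ell$ be the first index with $k_I=\lceil V\rceil$. The sets $B_i=B(\lambda,k_i)$ increase, and $|B_i|\ge k_i$. Lemma 3 applies to $B_i,B_{i+1}\subset B(\lambda,k_{i+1})$. Summing over $i$, we get

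$$|M_{B_0}-M_{B_I}|_\infty\le C\ell^2\lambda .$$

By the definition of a median, $|f-M_{B_0}|\le2|B_0|^{-1}\sum_{h\in B_0}|\Delta_hf|$ pointwise. Hence $[f-M_{B_0}]_k\le2\lambda$, and $[f-M_{B_I}]_k\le C\ell^2\lambda$.

Now let $h\in B_I$. Lemma 3 applies to $B_I,hB_I\subset B(2\lambda,k_I)$ and gives $|\Delta_hM_{B_I}|_\infty\le C\ell\lambda$. Therefore

$$[\Delta_hf]_k\le2[f-M_{B_I}]_k+|\Delta_hM_{B_I}|_\infty\le C\ell^2\lambda .$$

As $|B_I|\ge V$, the window $A=B_I$ proves the lemma. □

### 6.3. Step 3

If $|f_0-f_1|_2\le\sigma$, the two laws of $Y$ are at total variation distance at most $1/2$. Hence, for any estimator and any $x$,

$$\tfrac12\sum_{i=0,1}E_{f_i}|\tilde f(x)-f_i(x)|\ge\tfrac14|f_0(x)-f_1(x)| . \tag{8}$$

The next lemma is an instance of Assouad's method.

**Lemma 5.** *Let $\rho$ be a length and $\lambda>0$, with $|\{\rho\le\lambda\}|\le k\wedge(\sigma^2/\lambda^2)$. There is a finite family of functions $f_\theta$, each supported on at most $k$ points, such that $|\Delta_hf_\theta|_\infty\le\rho(h)/2$ for all $h$, and*

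$$\inf_{\tilde f}\max_\theta E_{f_\theta}[\tilde f-f_\theta]_k\ge\frac{\lambda}{64\,\ell}.$$

*Proof.* Put $\delta=\lambda/\lceil\log_2n\rceil\ge\lambda/\ell$. All balls have between $1$ and $n$ elements. So there is $t\in\{0,\delta,\dots,\lambda-\delta\}$ with

$$b:=|\{\rho\le t+\delta\}|\le2\,|\{\rho\le t\}| .$$

Let $N=\lceil k/(2b)\rceil$. Since $b\le k$, we have $k/2\le Nb\le k$ and $(N-1)b\le n/2$. For $y_1,\dots,y_N\in G$, define the disjoint sets

$$P_i=\{x:\ \rho(xy_i)\le t,\ \ \rho(xy_j)>t+\delta\text{ for all }j\ne i\}.$$

For independent uniform $y_i$, the expectation of $\sum_i|P_i|$ is at least $N\cdot\frac b2\cdot\frac12\ge k/8$. Fix a choice for which the sum is at least $k/8$. The sum is also at most $k$.

For $\theta\in\{0,1\}^N$ put

$$f_\theta(x)=\tfrac12\max_i\ \theta_i\min\{\delta,\ (t+\delta-\rho(xy_i))_+\}.$$

The support has at most $Nb\le k$ points, and the bound on the increments follows from the triangle inequality for $\rho$.

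On $P_i$ we have $f_\theta=\theta_i\delta/2$. Changing $\theta_i$ moves $f_\theta$ by at most $\delta\sqrt b/2\le\sigma$ in $\ell_2$. By (8), the mean over $\theta$ of $E_{f_\theta}|\tilde f(x)-f_\theta(x)|$ is at least $\delta/8$ for each $x\in\bigcup_iP_i$. Sum over these points and divide by $k$. □

### 6.4. Step 4: proof of Theorem 3

Let $\mathcal M$ be the left side of (7). Fix $k$ and put $\lambda=R_k(f)/(2C_2\ell^2)$.

Suppose first that $\lambda<\sigma/\sqrt n$. The constant functions $0$ and $\sigma/\sqrt n$ are $\preceq f$. By (8) and (4),

$$\mathcal M\ge\frac{\sigma\varphi(n)}{4\sqrt n}\ge\frac{\lambda\varphi(k)}4 .$$

Suppose now that $\lambda\ge\sigma/\sqrt n$. The conclusion of Lemma 4 fails, so there is $k'\ge k$ with $|B(\lambda,k')|<k'\wedge(\sigma^2/\lambda^2)$. Apply Lemma 5 with $k'$ and $\rho(h)=[\Delta_hf]_{k'}$. Each $\Delta_hf_\theta$ is supported on at most $2k'$ points. Hence, by (2), for every $i$,

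$$[\Delta_hf_\theta]_i\le\min(1,k'/i)\,[\Delta_hf]_{k'}\le[\Delta_hf]_i .$$

Thus $f_\theta\preceq f$, and (4) gives $\mathcal M\ge\lambda\varphi(k')/(64\ell)$.

In both cases $\mathcal M\ge c\,\ell^{-3}R_k(f)\varphi(k)$. Cutting the nonincreasing sequence $R(f)$ into at most $\ell$ dyadic blocks, we obtain

$$\|R(f)\|\le\sum_{2^i\le n}R_{2^i}(f)\,\varphi(2^i)\le C\ell^4\mathcal M .$$

This is (7). The second assertion follows from (7) and Theorem 2. □

### 6.5. Step 5: proof of Theorem 4

Write $\psi=\psi_p(\omega)$. Constant functions belong to $\mathcal N(\omega)$ and give the lower bound $\sigma/(4\sqrt n)$.

If $v(\lambda,k)\le k\wedge(\sigma^2/\lambda^2)$, apply Lemma 5 with $\rho=\rho_k$. The functions $f_\theta$ belong to $\mathcal N(\omega)$, because

$$\|\Delta_hf_\theta\|_q\le\tfrac12\rho_k(h)(2k/n)^{1/q}\le\omega(h,q).$$

By (4), the minimax risk is at least $\lambda(k/n)^{1/p}/(64\ell)$. This proves the lower bound.

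Let now $f\in\mathcal N(\omega)$. By (2) and subadditivity, $[\Delta_hf]_{k'}\le\rho_{k'}(h)$ for all $h$ and $k'$. Fix $k$ and put $\lambda=2\psi\,(n/k)^{1/p}$. For $k'\ge k$ we have $\lambda(k'/n)^{1/p}>\psi$. By the definition of $\psi$,

$$|B(\lambda,k')|\ge v(\lambda,k')>k'\wedge(\sigma^2/\lambda^2).$$

Lemma 4 gives $R_k(f)\le C\ell^2\psi\,(n/k)^{1/p}$. Hence $\|R(f)\|_p\le C\ell^3\psi$, and Theorem 2 completes the proof. □

## 7. Appendix

We identify a function $u$ with the $n\times n$ matrix $\sum_hu(h)\tau_h$. Convolution becomes the matrix product, and the transpose is $\check u(x)=u(x^{-1})$. Let $\operatorname{tr}=n^{-1}\operatorname{Tr}$, and let $\|u\|_*$ be the mean of the singular values. Then $u(x)=\operatorname{tr}(u\tau_x^{-1})$, and

$$|u|_\infty\le\|u\|_*,\qquad\|u*v\|_*\le|u|_2|v|_2 . \tag{9}$$

We use three classical facts.

- Hölder's inequality for Schatten norms [3]: $\|U_1\cdots U_i\|_*\le\prod_{j\le i}(\operatorname{tr}|U_j|^i)^{1/i}$.
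- The Golden–Thompson inequality [3]: $\operatorname{Tr}e^{S+H}\le\operatorname{Tr}(e^Se^H)$ for symmetric $S,H$.
- Gaussian concentration [15]: if $|u|_2\le a$ on a nonempty set $\mathcal U$, then $\sup_{\mathcal U}\langle u,\xi\rangle$ exceeds its mean by more than $as$ with probability at most $e^{-s^2/2}$.

### 7.1. Proof of Lemma 1

Let $a,b$ be the uniform distributions on $A,B$. Put $U=\check ab$ and $Z_s=\operatorname{tr}|U|^s$. The singular values of $U$ lie in $[0,1]$, and one of them equals $1$ because $U$ fixes the constants. So $Z_s$ is nonincreasing and log-convex in $s$, and $Z_s\ge1/n$. By (9), $Z_1\le1/V$.

The conditioning event has probability $\operatorname{tr}(a\check ab\check b)^m=\operatorname{tr}(U\check U)^m=Z_{2m}$. Therefore

$$P(w_{j-1}=y,\ s_j=h)\le\nu_j(h)\,\frac{|\nu_1\cdots\nu_{j-1}|_\infty\ |\nu_{j+1}\cdots\nu_{4m}|_\infty}{Z_{2m}} .$$

The full product $\nu_1\cdots\nu_{4m}$ equals $a\,U\check UU\cdots U\,\check b$, with $2m-1$ factors $U$ or $\check U$. Removing $\nu_j$ breaks exactly one of them. So the two products in the numerator contain $i$ and $i'$ complete factors, where $i+i'=2m-2$. Their remaining factors are contractions.

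Each of the two products has supremum at most $1/V$, being a nonempty convolution of the $\nu$'s. A product with $i\ge1$ complete factors also has supremum at most $Z_i$, by (9) and Hölder's inequality.

If $i,i'\ge1$, log-convexity gives $Z_iZ_{i'}\le Z_1Z_{2m-3}\le Z_{2m-3}/V$. If one of them is zero, the numerator is at most $Z_{2m-2}/V\le Z_{2m-3}/V$. Finally, Jensen's inequality gives

$$\frac{Z_{2m-3}}{Z_{2m}}\le Z_{2m}^{-3/(2m)}\le n^{3/(2m)}\le2 .\qquad\square$$

### 7.2. Proof of Proposition 1

Let $A$ and $B$ attain $R_k(f_1)$ and $R_k(f_2)$. Both have at least $V=\sigma^2/\lambda^2$ elements.

Let $r=1$. Take the closed walk of $(A,B)$, and put $z_i=w_{2i}$ and $h_i=z_{i-1}^{-1}z_i$. Then $h_i\in AA^{-1}$ for odd $i$, and $h_i\in BB^{-1}$ for even $i$. Since $z_0=z_{2m}=e$, the alternating sum along the walk can be grouped in two ways:

$$D:=\sum_{i=0}^{2m-1}(-1)^i\tau_{z_i}=-\sum_{\substack{1\le i\le2m\\ i\text{ odd}}}\tau_{z_{i-1}}\Delta_{h_i}=\sum_{\substack{1\le i\le2m\\ i\text{ even}}}\tau_{z_{i-1}}\Delta_{h_i}.$$

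The first grouping gives $[Df_1]_k\le2m\lambda$, and the second gives $[Df_2]_k\le2m\lambda$. Averaging over the walk, we get $[g-K*g]_k\le4m\lambda$, where

$$K(x)=\sum_{i=1}^{2m-1}(-1)^{i+1}P(z_i=x).$$

Summing the bound of Lemma 1 over $h$ gives $P(z_i=x)\le2/V$ for these $i$. Hence $|K|_1\le2m$ and $|K|_2\le2m\sqrt{2/V}$.

Let $r\ge2$, with $G$ abelian. Take $D=\Delta_h^r\Delta_{h'}^r$, with $h,h'$ independent and uniform on $A,B$. Then $[Dg]_k\le2^{r+1}\lambda$. Moreover $I-D$ is a combination of the $\tau_{h^ih'^j}$, with $0\le i,j\le r$ and $(i,j)\ne(0,0)$, and the absolute values of its coefficients sum to less than $4^r$. As $n$ is prime to $r!$, each of these $h^ih'^j$ has atoms of mass at most $1/V$. Define $K$ by $ED=I-K$. □

### 7.3. Proof of Proposition 2

**Lemma 6.** *There are finite sets $\mathcal Q_0=\{0\},\mathcal Q_1,\mathcal Q_2,\dots$ of functions on $G$, with $\log|\mathcal Q_j|\le C\ell^24^j$, having the following property. If $\|u\|_*\le t$, there is $q\in t\mathcal Q_j$ such that $|u-q|_\infty\le t2^{-j}$ and $q(x)$ lies between $0$ and $u(x)$ for every $x$.*

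We call $q$ an *approximation of depth $j$*.

*Proof.* By homogeneity and (9), we may take $t=1$ and $j\ge1$. Put $\eta=2^{-j-1}$ and

$$H_x=\begin{pmatrix}0&\tau_x\\ \tau_x^{-1}&0\end{pmatrix}.$$

This matrix is symmetric, with $H_x^2=I$ and trace zero. Take a singular value decomposition $u/n=\sum_i\mu_i\alpha_i\beta_i^\top$, so that $\sum_i\mu_i\le1$. Put $\gamma_i=(\alpha_i,\beta_i)/\sqrt2$ and

$$\Gamma=\sum_i\mu_i\gamma_i\gamma_i^\top+\Big(1-\sum_i\mu_i\Big)\frac I{2n}.$$

Then $\Gamma$ is positive semidefinite, $\operatorname{Tr}\Gamma=1$, and $u(x)=\operatorname{Tr}(\Gamma H_x)$.

For symmetric $S$ define

$$p_S(x)=\frac{\operatorname{Tr}(e^SH_x)}{\operatorname{Tr}e^S},\qquad\Phi(S)=\log\operatorname{Tr}e^S-\operatorname{Tr}(\Gamma S)\ge0 .$$

Start from $S=0$, where $\Phi=\log2n$. As long as some point $x$ and sign $\epsilon$ satisfy $\epsilon(u(x)-p_S(x))>\eta$, add $\frac\eta2\epsilon H_x$ to $S$. We have $e^{\theta H_x}\le(1+\theta^2)I+\theta H_x$ for $|\theta|\le1$. By the Golden–Thompson inequality, each update therefore changes $\Phi$ by at most

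$$\frac\eta2\,\epsilon\,(p_S(x)-u(x))+\frac{\eta^2}4\le-\frac{\eta^2}4 .$$

So the process stops after at most $4\eta^{-2}\log2n$ updates, and then $|u-p_S|_\infty\le\eta$.

The function $p_S$ is determined by the list of pairs $(x,\epsilon)$ used, and there are at most $\exp(C\ell^24^j)$ such lists. Take $q=\operatorname{sign}(p_S)(|p_S|-\eta)_+$. □

We turn to the proposition. By homogeneity let $|K|_1=1$. Choose $w\in\{1,\frac12,\frac14,\dots\}$ with $|K|_2^2\le w<2|K|_2^2$. There are at most $\ell\le n$ possible values of $w$. Also, $(K^{*4}*\xi)(z)$ is the scalar product of $K^{*4}$ with the standard Gaussian vector $x\mapsto\xi(x^{-1}z)$. So it suffices to prove, for fixed $w$, that with probability at least $1-n^{-4}$,

$$|\langle K^{*4},\xi\rangle|\le C\ell^2\sqrt w\qquad\text{whenever }|K|_1=1,\ |K|_2^2\le w. \tag{10}$$

*The event.* Let $j\ge0$, let $d\in w(\mathcal Q_{j+1}-\mathcal Q_j)$ with $|d|_2^2\le w$, and let $q\in w2^{-j}\mathcal Q_j$. Denote by $\mathcal U_j(d,q)$ the set of differences $v-q$ such that $|v-q|_2\le2^{-j}\sqrt w$ and $v$ lies in the convex hull of the $4n$ functions $\pm\delta_y*d$, $\pm d*\delta_y$. We require:

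- (a) $|\xi|_\infty\le C\ell$;
- (b) $|\langle q'-q,\xi\rangle|\le C\ell\,2^i|q'-q|_2$ for all $i\ge0$, $q\in\mathcal Q_i$ and $q'\in\mathcal Q_{i+1}$;
- (c) $|\langle u,\xi\rangle|\le C\ell\sqrt w$ for every $u$ in every $\mathcal U_j(d,q)$.

Conditions (a) and (b) follow from the Gaussian tail and a union bound.

For (c), fix a nonempty $\mathcal U_j(d,q)$. Since $E\langle q,\xi\rangle=0$, the supremum of $\langle u,\xi\rangle$ over this set has mean at most $\sqrt{2w\log4n}$, and so has the supremum of $-\langle u,\xi\rangle$. Apply concentration with $a=2^{-j}\sqrt w$ and $s=C\ell2^j$. For large $C$, this absorbs the union over the $\exp(C'\ell^24^j)$ pairs $(d,q)$ and over $j$.

Thus (a), (b) and (c) hold together with probability at least $1-n^{-4}$.

*A consequence of (b).* Let $\|v\|_*\le t$ and $|v|_1\le1$, and let $q_i\in t\mathcal Q_i$ be approximations of $v$. Pointwise, $|q_{i+1}-q_i|\le\min(|v|,t2^{-i})$. Hence $|q_{i+1}-q_i|_2^2\le t2^{-i}$, and

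$$|\langle q_j,\xi\rangle|\le C\ell\sum_{i<j}2^{i}\sqrt{t2^{-i}}\le C\ell\sqrt{t2^j}. \tag{11}$$

*Decomposition of $K^{*4}$.* Let $u=K*K$. Then $|u|_1\le1$, and $\|u\|_*\le w$ by (9). Take approximations $p_j\in w\mathcal Q_j$ of $u$, and put $u_j=u-p_j$ and $d_j=u_j-u_{j+1}$. With $j_0=\lceil\log_2n\rceil$,

$$K^{*4}=u_{j_0}*u_{j_0}+\sum_{j<j_0}\big(d_j*u_j+u_{j+1}*d_j\big).$$

The first term is bounded pointwise by $w/n$. By (a), it contributes at most $C\ell w\le C\ell\sqrt w$.

Fix $j<j_0$, put $t=w2^{-j}$, and let $v$ be $d_j*u_j$ or $u_{j+1}*d_j$. Both factors have $\ell_1$ norm at most $1$ and supremum at most $t$, hence squared $\ell_2$ norm at most $t$. So $|v|_1\le1$ and $\|v\|_*\le t$.

Let $q\in t\mathcal Q_j$ be an approximation of $v$ of depth $j$. By (11), $|\langle q,\xi\rangle|\le C\ell\sqrt w$. Furthermore $|v-q|_2^2\le t2^{-j}=w4^{-j}$, and $v$ is a combination of left or right translates of $d_j$ whose coefficients have $\ell_1$ norm at most $1$. Thus $v-q\in\mathcal U_j(d_j,q)$, and (c) applies.

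We conclude that $|\langle v,\xi\rangle|\le C\ell\sqrt w$. Summing the $2j_0\le2\ell$ terms gives (10). □

### 7.4. Proof of Examples 2 and 3

For the upper bounds we may replace $p_i$ by $p_i\wedge p$. Put $\mu=k/n$. By Theorem 2, it suffices to show that $R_k(f)\le C\lambda_*\mu^{-1/p}$, where $\lambda_*$ is the announced rate.

*Example 2.* Let $Q=\lambda_*/L\ge1$, so that $\sigma/\lambda_*=Q^{1/(2\bar s)}$. Since $R_k(f)\le\sigma$, we may assume $\mu^{-1/p}\le\sigma/\lambda_*$. Define $H_i$ by $H_i^{s_i}=Q\mu^{1/p_i-1/p}$. From $0\le1/p_i-1/p\le2\bar s/p$ we get

$$H_i\ge1,\qquad\frac\sigma{\lambda_*}\mu^{1/p}\le H_1H_2\le\frac\sigma{\lambda_*}\le N .$$

Let $m_i=\lfloor H_i\rfloor$, and let $A$ consist of the $(m_1m_2)^2$ distinct elements

$$a^xb^y[a,b]^z,\qquad0\le x<m_1,\quad0\le y<m_2,\quad0\le z<m_1m_2 .$$

If $z=z_1m_1+z_0$ with $0\le z_0<m_1$, then $[a,b]^z=[a^{m_1},b^{z_1}][a^{z_0},b]$. So each $h\in A$ is a product of ten powers of $a$ or $b$, whose exponents are bounded by $H_1$ and $H_2$ respectively. By (2), $[\Delta_hf]_k\le10\lambda_*\mu^{-1/p}$. Also $\sigma|A|^{-1/2}\le4\lambda_*\mu^{-1/p}$.

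For the lower bound take $k=n$, so that $H_i=Q^{1/s_i}$. As $s_i\le1$, any $h$ with $\rho_n(h)<\lambda_*$ is a word with at most $H_1$ letters $a^{\pm1}$ and at most $H_2$ letters $b^{\pm1}$. There are at most $27(H_1H_2)^2=27\sigma^2/\lambda_*^2$ such elements. Hence $\psi_p\ge\lambda_*/6$, and Theorem 4 applies.

*Example 3.* Here $\lambda_*=\varepsilon^{2\bar s/(2\bar s+1)}$. Define $H_i\le1$ by $H_i^{s_i}=\lambda_*\mu^{1/p_i-1/p}$, and let $A=\{\sum_it_ie_i:\ 0\le t_i<NH_i\}$.

For $h\in A$, the operator $\Delta_h$ is a sum of translates of the $\Delta_{t_ie_i}$. So each monomial of $\Delta_h^{dr_0}$ contains some $\Delta_{t_ie_i}^{r_0}$, and (2) gives $[\Delta^r_hf]_k\le C(d,r_0)\lambda_*\mu^{-1/p}$. Finally,

$$\frac{\sigma^2}{|A|}\le\frac{\varepsilon^2}{\prod_iH_i}=\lambda_*^2\,\mu^{-\sum_i(1/p_i-1/p)/s_i}\le\lambda_*^2\,\mu^{-2/p}.\qquad\square$$

### 7.5. Proof of Proposition 3

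We use Margulis's construction of Cayley graphs without short cycles [18]. The matrices

$$\alpha=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad\beta=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$

generate a free group. Let $D$ be a large integer and $t=4^D$. The elements $g_i=\beta^i\alpha\beta^{-i}$, $1\le i\le2t$, freely generate a subgroup, and the $g_i^{\pm1}$ have operator norm at most $75t^2$.

Put $X=2(75t^2)^{D+1}$ and choose a prime $P\in(X,2X)$. In $G=SL_2(\mathbb Z/P\mathbb Z)$, the reduced words of length at most $D+1$ in the $g_i$ remain distinct. Moreover $\log n\le CD^2$.

Define

$$K_1*f(x)=\frac2t\sum_{i\le t}f(g_ix)-\frac1n\sum_yf(y),$$

and define $K_2$ in the same way with $t<i\le2t$. Then $\sum K_j=1$, $|K_j|_1\le3$ and $|K_j|_2\le3\cdot2^{-D}$.

Let $W$ consist of $e$ and of the words $g_{i_s}\cdots g_{i_1}$ with $1\le s\le D$ and $i_1\le t$. Let $f_1$ equal $\sigma2^{-s}$ on the words of $W$ of length $s\ge0$, and $0$ outside $W$. Let $f_2=f_1-\sigma\delta_e$. The means of $f_1$ and $f_2$ are at most $\sigma|W|/n\le\sigma2^{-D}$. Apart from this mean, the bias $K_j*f_j(x)-f_j(x)$ is bounded as follows.

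- If $x\in W$ has length less than $D$, it is zero. This includes $x=e$, for both values of $j$.
- If $x\in W$ has length $D$, its modulus is $\sigma2^{-D}$.
- If $x\notin W$ and $g_ix=y\in W$, the word $g_i^{-1}y$ is reduced, so $x$ determines $i$. The modulus is therefore at most $2\sigma/t$.

Hence $|K_j*f_j-f_j|_\infty+\sigma|K_j|_2\le C\sigma2^{-D}$, which is the first assertion. The second follows from (8), since $f_1-f_2=\sigma\delta_e$. □
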